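# Exponential Oracle Lower Bounds for One-Point Robust Fritz John Conditions in Nonconvex Uncertain Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Fritz John conditions for uniformly Lipschitz uncertain multiobjective problems combine subgradients that different scenarios take at different nearby points. We study the cost of bringing these points together. The data are 1-Lipschitz, a feasible point with objective gap at most one is given, and the tolerance for activity and feasibility is $1/5$. An oracle returns the worst-case scenarios at any point as entire functions. In $\ell_q$, $2\le q<\infty$, a multiplier rule with residual $\varepsilon$ and base points in a ball of radius $\delta\le1$ can be found with $O(\delta^{-1}\varepsilon^{-q-1})$ oracle calls. We prove that, with a single base point, the complexity is $\exp(\Theta(\varepsilon^{-q}))$. The lower bound holds for randomized algorithms, and it counts rounds even when each round contains any finite number of calls. In Euclidean space of dimension of order $\varepsilon^{-9}$, deterministic algorithms need $\exp(\Omega(1/\varepsilon))$ calls, even for finitely many smooth scenarios.

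**Keywords** Robust Fritz John conditions · Nonconvex uncertain optimization · Worst-case oracle · Lower complexity bounds

**Mathematics Subject Classification** 90C46 · 90C29 · 90C60 · 49J52

## 1 Introduction

A necessary optimality condition for a robust program says that a convex combination of subgradients of worst-case scenarios vanishes. Such conditions also serve as stopping tests. In cutting-set and exchange methods [4, 19], the scenarios are generated by a worst-case analysis at trial points. The usefulness of a condition then depends on how many analyses are needed to satisfy it approximately.

For arbitrary families of uniformly Lipschitz functions, subdifferential estimates were obtained by Mordukhovich and Nghia [18]. Pérez-Aros [21] extended them to lower semicontinuous families, with base points that cluster at one nearby point, inside a weak\* closure. Building on [7], Wang, Li and Feng [23, Theorem 3.1] formulated robust Fritz John (FJ) conditions through the Stone–Čech compactification of the uncertainty sets. Their rule uses outer limits of subgradients, so each scenario has its own base point near the solution. Under closedness, subsmoothness or convexity assumptions, [23, Corollaries 3.1–3.3] take all subgradients at the same point.

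At finite accuracy, these two forms are distinguished by the radius $\delta$ of a ball containing the base points. We ask how far the first form can be improved toward the second: if only a Lipschitz constant is known, how small can $\delta$ be made with polynomially many worst-case analyses?

The closest complexity results concern *local* oracles. With such an oracle, Goldstein stationary points [10] can be found by randomized methods in $O(\delta^{-1}\varepsilon^{-3})$ calls [24], also under constraints [11]. This rate is optimal for zero-respecting methods [14]. Deterministic methods need exponentially many calls [8], and so does any method that must come near an approximately stationary point [15]. For smooth min-max problems with gradient oracles, see the exponential lower bound in [3] and the polynomial upper bounds under concavity and regularity assumptions in [17].

These lower bounds do not apply to scenario generation, because a scenario is a global object. For a single Lipschitz function, one call reveals the whole problem. The exponential example for discretization methods in [22] concerns the global optimal value rather than stationarity.

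We prove lower bounds for the oracle that returns entire scenarios. Under the normalization of Sect. 2, with activity tolerance $1/5$ and for small $\varepsilon$ and $\delta$, the complexity in $\ell_q$, $2\le q<\infty$, lies between
$$
c\min\{\delta^{-1},\,2^{c\varepsilon^{-q}}\}\qquad\text{and}\qquad C\min\{\delta^{-1}\varepsilon^{-q-1},\,2^{C\varepsilon^{-q}}\}.
$$
Thus the cost is polynomial in $1/\varepsilon$ exactly when $1/\delta$ is polynomially bounded. At $\delta=0$ it is finite but exponential.

This lower bound uses infinitely many coordinates. Our second construction removes that need: for $\delta=0$, deterministic algorithms require $2^{c/\varepsilon}$ calls in Euclidean dimension of order $\varepsilon^{-9}$. We know of no earlier superpolynomial lower bound for stationarity with this oracle.

Section 2 fixes the problem and the oracle. Section 3 proves both lower bounds from a common scheme. Section 4 gives the upper bounds, and Sect. 5 records what remains open.

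## 2 Preliminaries

Throughout, $2\le q<\infty$, and $X$ is $\ell_q$ or $\mathbb R^n$ with the $q$-norm. The norms of $X$ and $X^*$ are both written $\|\cdot\|$. We write $B(x,r)$ for a closed ball in $X$ and $\mathbb B$ for the closed unit ball of $X^*$. The coordinates of $x$ are $x(1),x(2),\dots$, and the coordinate vectors are $e_1,e_2,\dots$. Inequalities between vectors are coordinatewise, and $x=x^+-x^-$ is the decomposition into positive and negative parts. The symbol $\partial$ denotes the Clarke subdifferential.

**Lemma 2.1** [5, Chap. 2] *For Lipschitz functions on $X$ the following hold.*

- (a) *$\partial(h_1+h_2)\subseteq\partial h_1+\partial h_2$, and $\partial(sh)=s\,\partial h$ for $s\in\mathbb R$. If $h$ is $L$-Lipschitz, then $\partial h(x)\subseteq L\mathbb B$. For convex $h$, $\partial h$ is the convex subdifferential.*
- (b) *The subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the functions attaining it.*
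- (c) *At a local minimizer $x$ of $h$, one has $0\in\partial h(x)$.*
- (d) *For all $x,y$ there are $z\in[x,y]$ and $\xi\in\partial h(z)$ with $h(y)-h(x)=\langle\xi,y-x\rangle$.*

As in [23], we consider
$$
(UMP)\qquad \min_{x\in X}\ (f_1(x,u_1),\dots,f_l(x,u_l))\quad\text{s.t.}\quad g_i(x,v_i)\le0,\ \ i=1,\dots,m,
$$
with uncertain parameters $u_k\in U_k$ and $v_i\in V_i$. Put
$$
F_k=\sup_{u\in U_k}f_k(\cdot,u),\qquad G_i=\sup_{v\in V_i}g_i(\cdot,v),\qquad \Omega=\{x:G_i(x)\le0\text{ for all }i\}.
$$
The functions $f_k(\cdot,u)$ and $g_i(\cdot,v)$ are called *scenarios*. An *instance* is a problem (UMP) with the following properties.

- **(A1)** Every scenario is 1-Lipschitz on $X$.
- **(A2)** The suprema defining $F_k$ and $G_i$ are finite and attained.
- **(A3)** $0\in\Omega$ and $F_1(0)-\inf_\Omega F_1\le1$.

The constants in (A1) and (A3) are a choice of scale. Attainment can be arranged, without changing the suprema or the Lipschitz constant, by adding the regularized scenarios of [23, Lemmas 3.1–3.2 and Proposition 3.2]. Our hard instances have finite uncertainty sets.

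Let $\mathcal A_\eta(x)$ consist of the scenarios with $f_k(x,u)\ge F_k(x)-\eta$ and those with $g_i(x,v)\ge-\eta$.

**Definition 2.1** Let $\varepsilon,\eta\in(0,1]$ and $\delta\ge0$. A point $x$ is an *$(\varepsilon,\delta,\eta)$-FJ point* if $G_i(x)\le\eta$ for all $i$ and
$$
\varepsilon\mathbb B\ \cap\ \operatorname{co}\bigcup\{\partial h(y):h\in\mathcal A_\eta(x),\ y\in B(x,\delta)\}\ne\emptyset .
$$

For $\delta>0$, this is a finite-accuracy form of the condition in [23, Theorem 3.1]. For $\delta=0$, it is the *one-point* form, corresponding to [23, Corollary 3.1].

**Definition 2.2** A *call* to the oracle at $x$ returns, for each $k$ and $i$, the scenarios attaining $F_k(x)$ and $G_i(x)$, as functions on all of $X$. A *round* is a finite set of simultaneous calls. An algorithm chooses its calls and its output as arbitrary functions of the earlier answers. A randomized algorithm may also depend measurably on a random seed.

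Only calls or rounds are counted. All computations with known scenarios, including global optimization, are free.

## 3 A Unified Construction of Lower Bounds

We construct scenarios that are revealed one at a time and that have a common descent direction near every point. The direction comes from the following observation. Keeping all subgradients in one orthant is also useful for local oracles; see [14].

**Lemma 3.1** *Let $Z\subset X$ consist of at most $\Gamma$ nonnegative unit vectors. Let $V\subset X^*$ consist of nonnegative vectors $v$ with $\max_{z\in Z}\langle v,z\rangle\ge1/4$. Then every vector in $\operatorname{co}V$ has norm at least $\frac14\Gamma^{-1/q}$.*

**Proof** The coordinatewise maximum $\bar z$ of $Z$ satisfies $\|\bar z\|^q\le\Gamma$, and $\langle v,\bar z\rangle\ge1/4$ for all $v\in\operatorname{co}V$. □

We call the elements of $Z$ *test vectors*.

Fix an integer $N\ge1$, a number $\beta\in(0,1]$ and functions $\pi_1,\dots,\pi_N$ vanishing at $0$. Put $\rho(x)=1+\beta\|x\|$ and define
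$$
\varphi_j=\pi_j+\Big(1-\frac jN\Big)\rho,\qquad h_j=\frac15\Big(\max_{i\le j}\varphi_i-\frac jN\Big)\quad(1\le j\le N),\qquad h_0\equiv-\frac45. \tag{1}
$$
In both constructions, each $\varphi_j$ will be 5-Lipschitz. Take one objective, with scenarios $h_0,\dots,h_N$, and the single constraint $g\equiv-1$. Since $h_j(0)\le\frac15(1-2/N)$ for $j\ge1$ and $F_1\ge-4/5$, this is an instance.

We use the following terms.

- The index $j$ is a *record at $y$* if $\varphi_j(y)\ge\varphi_i(y)$ for all $i\le j$.
- The point $x$ is *$t$-quiet*, where $1\le t\le N$, if $|\pi_j(x)|\le1/(2N)$ for all $j\ge t$.
- *Property $P(\delta)$* holds if, for every $x\in X$, all vectors in
$$\operatorname{co}\bigcup\{\partial\varphi_j(y):y\in B(x,\delta),\ j\text{ is a record at }y\}$$
have norm greater than $5\varepsilon$.

**Lemma 3.2** *Suppose that each $\varphi_j$ is 5-Lipschitz.*

- (i) *If $x$ is $t$-quiet, then $h_t(x)\ge-3/10$ and $h_j(x)\le h_t(x)-1/(5N)$ for $j>t$. Hence the answer of the oracle at $x$ depends only on $\pi_1,\dots,\pi_t$.*
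- (ii) *If in addition $P(\delta)$ holds, then $B(x,1/5)$ contains no $(\varepsilon,\delta,1/5)$-FJ point.*
- (iii) *Let $x$ be arbitrary, $\delta\le1/(80N)$ and $\theta=\rho(x)/(7N)$. If $j$ is a record at some point of $B(x,\delta)$, then*
$$\pi_j(x)>\pi_i(x)+6\theta\qquad\text{for all }i<j. \tag{2}$$

**Proof** (i) For $j>t$, we have $\varphi_t(x)-\varphi_j(x)\ge\rho(x)/N-1/N\ge0$. Therefore $h_j(x)=h_t(x)-(j-t)/(5N)$. Also $\varphi_t(x)\ge-1/2$, so $h_t(x)\ge-3/10>h_0$.

(ii) If $x'\in B(x,1/5)$, then $F_1(x')\ge-1/2$. Thus neither $h_0$ nor $g$ belongs to $\mathcal A_{1/5}(x')$. For $j\ge1$, Lemma 2.1(b) places $5\partial h_j(y)$ in the convex hull of the sets $\partial\varphi_i(y)$ with $i$ a record at $y$. Now apply $P(\delta)$ at $x'$.

(iii) We have $\varphi_j(x)\ge\varphi_i(x)-10\delta$ and $10\delta<\theta$. Hence $\pi_j(x)-\pi_i(x)\ge\rho(x)/N-10\delta>6\theta$. □

### 3.1 Randomized Algorithms in $\ell_q$

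Let $T_n$ set the first $n-1$ coordinates to zero. Given integers $1\le n_1<\dots<n_N$, take $\beta=\varepsilon$ and
$$
r_j(x)=\|T_{n_j}x^+\|,\qquad \pi_j(x)=r_j(-x)-r_j(x)-x(n_j). \tag{3}
$$
Each $r_j$ is convex, 1-Lipschitz and coordinatewise nondecreasing. In particular, its subgradients are nonnegative and $\varphi_j$ is 5-Lipschitz.

**Proposition 3.1** *The functions (3) have property $P(\delta)$ whenever*
$$
80N\delta\le1\qquad\text{and}\qquad N\le\frac{\varepsilon}{20}\,2^{(24\varepsilon)^{-q}/2}. \tag{4}
$$

**Proof** Fix $x$ and put $\theta=\rho(x)/(7N)$. For $y\in B(x,\delta)$, every element of $-\partial\varphi_j(y)$ is within distance $\varepsilon$ of a nonnegative vector
$$
v=w_++w_-+e_{n_j},\qquad w_\pm\in\partial r_j(\pm y). \tag{5}
$$

For a sign $\sigma$ and an integer $s\ge0$, consider the class of indices $j$ with
$$2^s\theta\le r_j(\sigma x)<2^{s+1}\theta.$$
Since $\|x\|/\theta\le7N/\varepsilon$, at most $2+2\log_2(7N/\varepsilon)$ classes are nonempty.

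Let $i$ be the first index of a nonempty class, and put $z=T_{n_i}(\sigma x)^+$. Every $j$ in the class satisfies $r_j(\sigma x-z)=0$. The subgradient inequality gives
$$
0\ge r_j(\sigma y)+\langle w_\sigma,\sigma x-z-\sigma y\rangle\ge r_j(\sigma x)-2\delta-\langle w_\sigma,z\rangle .
$$
As $2\delta\le\theta/2$, it follows that $\langle v,z\rangle\ge2^{s-1}\theta\ge\|z\|/4$. So the test vector $z/\|z\|$ serves the whole class.

An index $j$ that lies in no class has $r_j(\pm x)<\theta$, and hence $|\pi_j(x)|<2\theta$. By (2), only the first such index can be a record at a point of $B(x,\delta)$. It is served by the test vector $e_{n_j}$.

By (4), the number of test vectors is at most $3+2\log_2(7N/\varepsilon)<(24\varepsilon)^{-q}$. Lemma 3.1 shows that convex combinations of the vectors (5) arising from records have norm greater than $6\varepsilon$. Subtracting the error $\varepsilon$ gives $P(\delta)$. □

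**Theorem 3.1** *Let $X=\ell_q$, let $N\ge1$ be an integer satisfying (4), and let $\tau>0$. For every randomized algorithm using fewer than $N$ rounds, there is an instance with finite uncertainty sets on which, with probability at least $1-\tau$, the output is farther than $1/5$ from every $(\varepsilon,\delta,1/5)$-FJ point.*

**Proof** Adding empty rounds if necessary, regard the output as the only call of round $N$. We choose $n_1,n_2,\dots$ and decreasing events $E_0,E_1,\dots$ in the seed space, with $E_0$ the whole space. We require that, on $E_t$, the calls of each round $s\le t$ be $s$-quiet, whatever $n_{t+1},\dots,n_N$ may be.

Suppose that $n_1,\dots,n_{t-1}$ and $E_{t-1}$ have been chosen. By Lemma 3.2(i), on $E_{t-1}$ the earlier answers do not depend on $n_t,\dots,n_N$. Neither does the finite set $Q$ of points called in round $t$.

For each seed in $E_{t-1}$, we have $\max_{x\in Q}\|T_nx\|\to0$ as $n\to\infty$. We may therefore choose $n_t$ larger than its predecessors so that
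$$
E_t=E_{t-1}\cap\{\|T_{n_t}x\|\le1/(4N)\text{ for all }x\in Q\}
$$
satisfies $\Pr(E_t)\ge\Pr(E_{t-1})-\tau/N$. Since $|\pi_j(x)|\le2\|T_{n_j}x\|$, all points of $Q$ are $t$-quiet on $E_t$.

The resulting instance does not depend on the seed, and $\Pr(E_N)\ge1-\tau$. On $E_N$, the output is $N$-quiet. Apply Proposition 3.1 and Lemma 3.2(ii). □

### 3.2 Deterministic Algorithms in Polynomial Dimension

Now let $X$ be Euclidean $\mathbb R^n$. The calls soon span the space, so no unused coordinates remain. We replace the tails in (3) by distances above and below a *local* convex hull of the calls. We replace $e_{n_j}$ by a direction in which the calls are thin at every scale. Inside the hull, many of these directions could be needed at once. Weights taken from a binary counter will prevent this.

Let $M\ge40$ be an integer, let $N<2^M$, and put
$$
\alpha=\frac1{12M},\qquad \kappa=\beta=\frac1{200M},\qquad \gamma=\alpha\kappa,\qquad b=\lceil4\gamma^{-2}\rceil,\qquad \delta_0=\frac{\alpha}{50N}.
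$$
Assume that $n\ge Mb^2$. This threshold is $O(M^9)$. Write $W=\{w\ge0:\|w\|\le1\}$.

**Lemma 3.3** *For every $Q\subset\mathbb R^n$ with at most $2^M$ points, there is a unit vector $a\ge0$ such that*
$$
|\langle a,p-p'\rangle|\le\gamma\|p-p'\|\qquad\text{for all }p,p'\in Q. \tag{6}
$$

**Proof** Split the first $Mb^2$ coordinates into $Mb$ blocks of size $b$. Form a set $J$ by choosing one coordinate from each block, uniformly and independently. Put $a=(Mb)^{-1/2}\sum_{i\in J}e_i$.

For a unit vector $y$, the sum $Y=\sum_{i\in J}|y(i)|$ has mean at most $\sqrt{Mb^2}/b=\sqrt M$. Its independent terms range over intervals whose squared lengths add up to at most one. Hoeffding's inequality [12] gives $\Pr(Y>2\sqrt M)\le e^{-2M}$.

There are fewer than $4^M<e^{2M}$ normalized differences $y$ of points of $Q$. Hence some $J$ gives $|\langle a,y\rangle|\le2/\sqrt b\le\gamma$ for all of them. □

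Let $0\in Q_1\subseteq\dots\subseteq Q_N$ be sets with at most $2^M$ points, and choose $a_j$ for $Q_j$ by Lemma 3.3. For a probability vector $\lambda$ on $Q_j$, put
$$
\bar p_\lambda=\sum_p\lambda_p\,p,\qquad D_\lambda(x)=\sum_p\lambda_p\|x-p\|.
$$
Define
$$
R_j^\pm(x)=\min_\lambda\big\{\|(x-\bar p_\lambda)^\pm\|+\kappa D_\lambda(x)\big\}
=\max_{w\in W}\min_{p\in Q_j}\big\{\pm\langle w,x-p\rangle+\kappa\|x-p\|\big\}. \tag{7}
$$
The two expressions agree by the minimax theorem, since $\|z^\pm\|=\max_{w\in W}\pm\langle w,z\rangle$. Let $W_j^\pm(x)$ be the set of maximizers in (7). Define also
$$
\chi_j(x)=\max_{p\in Q_j}\big\{\langle a_j,x-p\rangle-\gamma\|x-p\|\big\}.
$$

Let $\nu(j)\in\{0,\dots,M-1\}$ be the exponent of the largest power of $2$ dividing $j$. Put $\omega_j=\nu(j)/M$ and
$$
\pi_j=(1+\omega_j)R_j^--(2-\omega_j)R_j^+-\chi_j. \tag{8}
$$

**Lemma 3.4** *The functions (7) and (8) have the following properties.*

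- (i) *For every probability vector $\lambda$ on $Q_j$,*
$$\pm\chi_j(x)\le\|(x-\bar p_\lambda)^\pm\|+\gamma D_\lambda(x). \tag{9}$$
- (ii) *$|\pi_j|\le3(R_j^++R_j^-)$, and $\pi_j=0$ on $Q_j$.*
- (iii) *$\varphi_j$ is 5-Lipschitz. Every element of $-\partial\varphi_j(y)$ is within distance $4\kappa+\gamma$ of a vector*
$$v=(2-\omega_j)w_++(1+\omega_j)w_-+a_j,\qquad w_\pm\in W_j^\pm(y). \tag{10}$$

**Proof** (i) Fix $p\in Q_j$. By (6) and the triangle inequality, every $p'\in Q_j$ satisfies
$$
\langle a_j,x-p'\rangle-\gamma\|x-p'\|\le\langle a_j,x-p\rangle+\gamma\|x-p\|.
$$
Together with the definition of $\chi_j$, this gives $|\chi_j(x)-\langle a_j,x-p\rangle|\le\gamma\|x-p\|$. Average with weights $\lambda$ and use $a_j\in W$.

(ii) Since $\gamma\le\kappa$, (9) gives $\pm\chi_j\le R_j^\pm$, which implies the bound. Both $R_j^\pm$ vanish on $Q_j$.

(iii) The functions $R_j^\pm$ are $(1+\kappa)$-Lipschitz, and $\chi_j-\langle a_j,\cdot\rangle$ is $\gamma$-Lipschitz. Thus $\varphi_j$ has Lipschitz constant at most $4+4\kappa+\gamma\le5$.

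For $s>0$ and $w\in W_j^\pm(y'+sd)$, formula (7) gives
$$
R_j^\pm(y'+sd)-R_j^\pm(y')\le\pm s\langle w,d\rangle+s\kappa\|d\|.
$$
The maps $W_j^\pm$ have closed graphs and convex values in the compact set $W$. Dividing by $s$ and letting $y'\to y$ and $s\downarrow0$ yields $\partial R_j^\pm(y)\subseteq\pm W_j^\pm(y)+\kappa\mathbb B$. Lemma 2.1(a) now gives (10). □

**Proposition 3.2** *If $\varepsilon\le\kappa$, the functions (8) have property $P(\delta_0)$.*

**Proof** Fix $x$ and put $\theta=\rho(x)/(7N)$, so that $3\delta_0\le\alpha\theta/2$. Call $j$ *relevant* if it is a record at some point of $B(x,\delta_0)$. Relevant indices satisfy (2). We find test vectors for all vectors (10) with $j$ relevant and $y\in B(x,\delta_0)$.

Put $S_j=R_j^+(x)+R_j^-(x)$. Both summands are nonincreasing in $j$. Since $0\in Q_1$, we have $S_1\le(\sqrt2+2\kappa)\|x\|\le2\|x\|$.

*Step 1: division into bins.* If $S_j<\theta$, then $|\pi_j(x)|<3\theta$. By (2), only the first such index can be relevant, and we give it the test vector $a_j$.

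For the other indices, put
$$
t(j)=\lfloor\alpha^{-1}\ln(S_1/S_j)\rfloor .
$$
Then $0\le t(j)\le12M\ln(14N/\kappa)\le12M^2$, because $M\ge40$. A *bin* is a nonempty level set of $t$. Each bin is an interval of indices.

Consider a bin with first index $i$. Every $j$ in it satisfies
$$
S_j\ge(1-\alpha)S_i,\qquad R_j^\pm(x)\ge R_i^\pm(x)-\alpha S_i. \tag{11}
$$
Choose minimizers $\lambda^\pm$ for $R_i^\pm(x)$, and put $z_\pm=(x-\bar p_{\lambda^\pm})^\pm$. Call the bin *steep* if $\|z_+\|\ge2\alpha S_i$ or $\|z_-\|\ge2\alpha S_i$. Otherwise call it *flat*.

*Step 2: one test vector serves a steep bin.* Let $j$ belong to the bin, and let $w_\pm\in W_j^\pm(y)$ with $y\in B(x,\delta_0)$. For $p\in Q_i\subseteq Q_j$, (7) and (11) give
$$
\pm\langle w_\pm,x-p\rangle+\kappa\|x-p\|\ge R_j^\pm(y)-(1+\kappa)\delta_0\ge R_j^\pm(x)-3\delta_0\ge R_i^\pm(x)-\tfrac32\alpha S_i .
$$
Average with weights $\lambda^\pm$. The terms $\kappa D_{\lambda^\pm}(x)$ cancel, and $w_\pm\ge0$ yields
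$$
\langle w_\pm,z_\pm\rangle\ge\|z_\pm\|-\tfrac32\alpha S_i.
$$
For a sign with $\|z_\pm\|\ge2\alpha S_i$, every vector (10) from this bin therefore satisfies $\langle v,z_\pm\rangle\ge\|z_\pm\|/4$.

*Step 3: flat bins contain few relevant indices.* Let $j$ lie in a flat bin with first index $i$. Since $\gamma D_{\lambda^\pm}(x)\le\alpha S_i$, (9) and (11) give
$$
|\chi_j(x)|\le3\alpha S_i\le4\alpha S_j. \tag{12}
$$

Now let $j'<j$ both lie in flat bins, with $j$ relevant, and put $d=t(j)-t(j')\ge0$. We have
$$S_{j'}-S_j\le S_{j'}\ln(S_{j'}/S_j)\le\alpha(d+1)S_{j'}.$$
Using (2), (8) and (12), we obtain
$$
\begin{aligned}
0>\pi_{j'}(x)-\pi_j(x)&\ge(\omega_{j'}-\omega_j)S_{j'}-2(S_{j'}-S_j)-8\alpha S_{j'}\\
&\ge\frac{S_{j'}}{M}\Big(\nu(j')-\nu(j)-\frac{d+5}{6}\Big).
\end{aligned}
$$

If $d\ge1$, this gives $\nu(j')-\nu(j)<d$. If $d=0$, it gives $\nu(j')\le\nu(j)$ for every earlier index $j'$ in the bin of $j$. Equality is impossible: between two distinct positive integers with the same value of $\nu$ lies one with a larger value, and that integer would belong to the same bin. In both cases,
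$$
\nu(j')+t(j')<\nu(j)+t(j).
$$
Thus the integer $\nu+t$ is strictly increasing along the relevant indices in flat bins. There are at most $M+12M^2$ such indices. Give each of them its own test vector $a_j$.

*Step 4: conclusion.* The total number of test vectors is at most
$$1+(12M^2+1)+(M+12M^2)\le25M^2.$$
By Lemma 3.1, convex combinations of the vectors (10) under consideration have norm at least $1/(20M)=10\kappa$. Subtracting the error $4\kappa+\gamma<5\kappa$ leaves more than $5\kappa\ge5\varepsilon$. □

**Theorem 3.2** *There are absolute constants $c,C>0$ with the following property. Let $0<\varepsilon\le c$, $\delta\ge0$ and $n\ge C\varepsilon^{-9}$. Let $N\ge1$ be an integer with*
$$
N\le2^{c/\varepsilon}\qquad\text{and}\qquad N\delta\le c\,\varepsilon .
$$
*For every deterministic algorithm on Euclidean $\mathbb R^n$ making fewer than $N$ calls, there is an instance with finitely many scenarios, all of class $C^\infty$, on which the output is farther than $1/5$ from every $(\varepsilon,\delta,1/5)$-FJ point.*

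**Proof** Take $c=1/8000$ and $M=\lfloor1/(200\varepsilon)\rfloor$. Then $M\ge40$, $N<2^M$, $\varepsilon\le\kappa$ and $\delta\le\delta_0/2$. A suitable $C$ ensures that $n\ge Mb^2$.

We first smooth the scenarios. Let $\tilde h_j$ be the convolution of $h_j$ with a fixed smooth probability density supported in $B(0,\delta_0/2)$. It is 1-Lipschitz, and
$$|\tilde h_j-h_j|\le\delta_0/2<1/(10N).$$
So (A3) still holds. By the margins in Lemma 3.2(i), the worst-case scenarios at a $t$-quiet point are among $\tilde h_1,\dots,\tilde h_t$, and $\tilde h_0$ is not $1/5$-active within distance $1/5$ of that point.

Moreover, $\nabla\tilde h_j(y)$ belongs to the compact convex set $\operatorname{co}\bigcup\{\partial h_j(y'):y'\in B(y,\delta_0/2)\}$. Since $\delta\le\delta_0/2$, property $P(\delta_0)$ gives the conclusion of Lemma 3.2(ii) for the smoothed instance.

Now run the algorithm. When its $t$-th call $x_t$ is made, put $Q_t=\{0,x_1,\dots,x_t\}$, choose $a_t$, and define $\pi_t$ by (8). Answer with those of $\tilde h_1,\dots,\tilde h_t$ that are largest at $x_t$. Treat the output as a further call, repeated until $t=N$.

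By Lemma 3.4(ii), $\pi_j(x_t)=0$ for all $j\ge t$. Each $x_t$ is therefore $t$-quiet, and all answers are correct for the final instance. The output is $N$-quiet, so Proposition 3.2 proves the claim. □

**Remark 3.1** We comment on the scope of these theorems and the origin of the tools.

- (i) The hard instances have one objective and an inactive constraint. The bounds therefore apply equally to weak and strong KKT versions of Definition 2.1.
- (ii) Finite uncertainty sets satisfy the compactness, semicontinuity and closedness assumptions of [23, Corollary 3.1]. Adding those qualitative assumptions does not remove the lower bounds.
- (iii) Resisting oracles, and decreasing offsets that release one function per call, go back to Nemirovski and Yudin [20]. Lemma 3.3 is a nonnegative variant of the random projection argument of [13]. The function $\chi_j$ uses McShane's extension formula [16]. The binary-counter pattern $\nu(j)$ is familiar from dynamic data structures [2].

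## 4 Upper Bounds and Sharpness

Both algorithms below work in phases. A phase starts from $x_0\in\Omega$ with a call at $x_0$, and uses the function
$$
\psi(x)=\max_{k,i}\{F_k(x)-F_k(x_0),\ G_i(x)\}
$$
from the proof of [23, Theorem 3.1]. This function is 1-Lipschitz, and $\psi(x_0)=0$. If $\psi(x)\le-\tau<0$, then $x\in\Omega$ and $F_1(x)\le F_1(x_0)-\tau$.

A call at $y$ supplies a scenario $h$, shifted by a constant if it belongs to an objective, with $h\le\psi$ and $h(y)=\psi(y)$. We call $h$ the *minorant obtained at $y$*.

**Lemma 4.1** *Let $r\le\eta/6$, $z\in B(x_0,r)$ and $y\in B(x_0,2r)$. Then $G_i(z)\le\eta$ for all $i$, and the scenario giving the minorant obtained at $y$ belongs to $\mathcal A_\eta(z)$.*

**Proof** We have $G_i(z)\le r$. An objective scenario that is worst at $y$ is within $2\|z-y\|\le6r$ of being worst at $z$. A constraint scenario with value $\psi(y)\ge-2r$ at $y$ has value at least $-5r$ at $z$. □

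The next bound adapts the inner loop of [11, 24]. No randomization is needed, because the minorant is known on a whole segment. Constants $C_q$ depend only on $q$.

**Proposition 4.1** *For $\delta>0$, a deterministic algorithm finds an $(\varepsilon,\delta,\eta)$-FJ point of every instance with at most $C_q\,\varepsilon^{-q-1}/\min\{\delta,\eta\}$ calls.*

**Proof** Put $r=\min\{\delta,\eta/6\}$, and begin each phase with $\sigma_0=0\in X^*$. Given $\sigma_t$, choose a unit vector $d$ with $\langle\sigma_t,d\rangle=\|\sigma_t\|$, and call the oracle at $y=x_0-rd$. If $\psi(y)\le-\varepsilon r/2$, start a new phase at $y$.

Otherwise, the minorant satisfies $h(y)-h(x_0)>-\varepsilon r/2$. Lemma 2.1(d) provides a subgradient $\xi$ of $h$ on $[x_0,y]$ with $\langle\xi,d\rangle<\varepsilon/2$. Put $\sigma_{t+1}=\sigma_t+\xi$.

Let $p=q/(q-1)\le2$. Summing the scalar inequality
$$|a+b|^p\le|a|^p+p|a|^{p-1}\operatorname{sgn}(a)\,b+2|b|^p$$
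over the coordinates gives $\|\sigma_{t+1}\|^p\le\|\sigma_t\|^p+p\|\sigma_t\|^{p-1}\varepsilon/2+2$. Hence $\|\sigma_{t+1}\|\le\|\sigma_t\|+3\varepsilon/4$ whenever $\|\sigma_t\|\ge\Lambda:=(8/\varepsilon)^{q-1}$. It follows that $\|\sigma_t\|\le\Lambda+1+3\varepsilon t/4$ for all $t$.

At $t=\lceil4(\Lambda+1)/\varepsilon\rceil$, the average $\sigma_t/t$ has norm at most $\varepsilon$. Lemma 4.1 then shows that $x_0$ is the required point. By (A3), there are at most $1+2/(\varepsilon r)$ phases. □

For $\delta=0$, we use the following alternative.

**Lemma 4.2** *Let $\mathcal H$ be a nonempty finite set of Lipschitz functions, let $x\in X$, and let $s>0$. At least one of the following holds.*

- (a) *For some $z\in B(x,s)$, the set $\operatorname{co}\bigcup_{h\in\mathcal H}\partial h(z)$ meets $\varepsilon\mathbb B$.*
- (b) *For some $x'\in B(x,s)$, one has $h(x')\le h(x)-0.9\,\varepsilon s$ for all $h\in\mathcal H$.*

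**Proof** If (b) fails, then $\Phi=\max_{h\in\mathcal H}(h-h(x))$ exceeds $-0.9\,\varepsilon s$ on $B(x,s)$. Ekeland's principle [9] gives a point $z$ that minimizes $\Phi+\varepsilon\|\cdot-z\|$ on this ball and satisfies $\Phi(z)+\varepsilon\|z-x\|\le0$. Thus $z$ is interior, and Lemma 2.1 yields (a). □

The algorithm follows a path along which all known scenarios decrease. It calls the oracle at linear extrapolations of this path on many scales. On at least one scale, the extrapolations must be accurate on average. This last fact is the standard mechanism behind affine approximation of Lipschitz curves in uniformly convex spaces; compare [1].

**Theorem 4.1** *A deterministic algorithm finds an $(\varepsilon,0,\eta)$-FJ point of every instance with at most*
$$
C_q\,\eta^{-1}\varepsilon^{-q-2}\,2^{(5/\varepsilon)^q}
$$
*calls, independently of the dimension of $X$.*

**Proof** Put
$$
M=\lceil(5/\varepsilon)^q\rceil,\qquad N=\lceil20\cdot2^M/\varepsilon\rceil,\qquad r=\eta/6,\qquad s=r/N.
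$$
In a phase starting at $x_0$, set $x_j=x_0$ for $j<0$. At step $j=0,\dots,N-1$, call the oracle at
$$
y_{j,d}=2x_j-x_{j-d},\qquad d\in\{1,2,4,\dots,2^{M-1}\}.
$$
Apply Lemma 4.2 at $x_j$ to all minorants obtained in this phase. In case (a), output $z$, which is an $(\varepsilon,0,\eta)$-FJ point by Lemma 4.1. Otherwise, put $x_{j+1}=x'$.

We claim that a phase completing all $N$ steps satisfies
$$
\psi(x_N)\le-\varepsilon r/20. \tag{13}
$$
Let $v_j=(x_j-x_{j-1})/s$ for $1\le j\le N$, and let $v_j=0$ for all other integers $j$. Put
$$
\bar v_d(j)=\frac1d\sum_{i=j-d+1}^{j}v_i,\qquad E_d=\sum_{j\in\mathbb Z}\|\bar v_d(j)\|^q,\qquad \Delta_d(j)=\|\bar v_d(j+d)-\bar v_d(j)\|.
$$
Clarkson's inequality [6] states that $\|\frac{a+b}2\|^q+\|\frac{a-b}2\|^q\le\frac12(\|a\|^q+\|b\|^q)$. It gives
$$
E_{2d}+2^{-q}\sum_{j\in\mathbb Z}\Delta_d(j)^q\le E_d.
$$
Since $E_1\le N$, one of the $M$ scales $d$ satisfies $\sum_j\Delta_d(j)^q\le2^qN/M$. For this $d$, Hölder's inequality gives
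$$
\sum_{j=0}^{N-d}\Delta_d(j)\le2NM^{-1/q}\le0.4\,\varepsilon N. \tag{14}
$$

Let $0\le j\le N-d$, and let $h$ be the minorant obtained at $y_{j,d}$. It decreases by at least $0.9\,\varepsilon s$ in every step from $x_j$ onward. As $\|x_{j+d}-y_{j,d}\|=ds\,\Delta_d(j)$ and $h(y_{j,d})=\psi(y_{j,d})$, we get
$$
\psi(x_{j+d})\le h(x_{j+d})+2ds\,\Delta_d(j)\le\psi(x_j)+ds\,\big(2\Delta_d(j)-0.9\,\varepsilon\big).
$$
Summing over $j$ and using (14) yields
$$
\sum_{j=N-d+1}^{N}\psi(x_j)-\sum_{j=0}^{d-1}\psi(x_j)\le ds\,(d-0.1\,\varepsilon N).
$$
By Lipschitz continuity, the left side is at least $d\,\psi(x_N)-d^2s$. Therefore $\psi(x_N)\le s(2d-0.1\,\varepsilon N)$. Since $2d\le2^M\le\varepsilon N/20$, this proves (13).

Start the next phase at $x_N$. By (13) and (A3), there are at most $1+120/(\varepsilon\eta)$ phases. Each uses at most $MN+1$ calls. □

Let $\mathcal T_q(\varepsilon,\delta)$ be the least worst-case number of calls with which a randomized algorithm finds an $(\varepsilon,\delta,1/5)$-FJ point, with probability at least $1/2$, on every instance in $\ell_q$. We read $1/0$ as $\infty$.

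**Corollary 4.1** *There are $c,C>0$, depending only on $q$, such that for $0<\varepsilon\le c$ and $0\le\delta\le c$,*
$$
c\min\{\delta^{-1},\,2^{c\varepsilon^{-q}}\}\le\mathcal T_q(\varepsilon,\delta)\le C\min\{\delta^{-1}\varepsilon^{-q-1},\,2^{C\varepsilon^{-q}}\}.
$$
*In particular, $\log\mathcal T_q(\varepsilon,0)=\Theta(\varepsilon^{-q})$ as $\varepsilon\downarrow0$.*

**Proof** For the lower bound, apply Theorem 3.1 with $\tau=1/4$ and the largest $N$ allowed by (4). The upper bound follows from Proposition 4.1 and Theorem 4.1. □

**Corollary 4.2** *There are absolute constants $c,C>0$ such that the following holds in Euclidean $\mathbb R^n$ for $0<\varepsilon\le c$ and $n\ge C\varepsilon^{-9}$. The deterministic complexity of finding an $(\varepsilon,\varepsilon,1/5)$-FJ point is at most $C\varepsilon^{-4}$. That of finding an $(\varepsilon,0,1/5)$-FJ point lies between $2^{c/\varepsilon}$ and $2^{C/\varepsilon^2}$.*

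**Proof** Combine Proposition 4.1 and Theorem 4.1, both with $q=2$, with Theorem 3.2. □

## 5 Conclusions

With only uniform Lipschitz control, the freedom to use a different base point for each scenario is what makes approximate robust FJ conditions attainable with polynomially many oracle calls. Removing it raises the complexity to $\exp(\Theta(\varepsilon^{-q}))$ in $\ell_q$, $2\le q<\infty$. For deterministic algorithms, it has exponential cost already for smooth scenarios in polynomial dimension.

Three questions remain open. In polynomial dimension, we have not closed the gap between the exponents $\varepsilon^{-1}$ and $\varepsilon^{-2}$. We do not know whether Theorem 3.2 extends to randomized algorithms, since its instance depends on the actual calls. Finally, the factor $\varepsilon^{-q-1}$ in Corollary 4.1 is not matched by our lower bound.
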